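# The Optimal Exponent 2/(2+α) for Stochastic Gradient Descent in Logistic Regression with Infinite-Variance Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast stochastic gradient descent can find the separating hyperplane in logistic regression when the covariates satisfy $\mathbb P(\|x\|>r)=O(r^{-\alpha})$ with $\alpha\in(1,2)$. For step sizes $\eta_n$, the stable limit theory of Blanchet, Mijatović and Yang has error scale $\eta_n^{1-1/\alpha}$, and the finite-variance theory has scale $\eta_n^{1/2}$. We show that heavy-tailed covariates can beat both. Some covariate distribution gives angular error $O_{\mathbb P}(\eta_n^\gamma)$ if and only if $\gamma<2/(2+\alpha)$. Every exponent strictly between $1/2$ and $2/(2+\alpha)$ occurs, with an explicit limit law that is neither Gaussian nor stable. At the other extreme, $\eta_n^{1-1/\alpha}$ is the exact worst-case rate. All these rates occur among distributions with the same tail index and angular measure.

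## 1 Introduction

The limit theory of stochastic gradient descent (SGD) usually reads the size of the error from the stochastic gradient at the minimizer. If that gradient has finite variance, the last iterate has Gaussian fluctuations of order $\sqrt{\eta_n}$ [13, 16]. If it is regularly varying with index $\alpha\in(1,2)$, Blanchet, Mijatović and Yang [3] prove stable fluctuations of order $\eta_n^{1-1/\alpha}$, up to a slowly varying factor.

Their main example of parameter-dependent noise is logistic regression. Let $\xi_n$ be i.i.d. copies of $\xi=(x,y)\in\mathbb R^d\times\{\pm1\}$, where
$$\mathbb P(y\mid x)=\sigma(y\,x^\top\theta^*),\qquad \sigma(z)=(1+e^{-z})^{-1}.$$
For the loss $\ell(\theta,\xi)=\log(1+e^{-y\theta^\top x})+\frac\lambda2\|\theta\|^2$ with $\lambda\ge0$, SGD is the recursion
$$\theta_{n+1}=(1-\lambda\eta_n)\theta_n+\eta_n\,g(\theta_n,\xi_{n+1}),\qquad g(\theta,\xi)=yx\,\sigma(-y\theta^\top x).\tag{1}$$

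Theorem 5.2 of [3] computes the tail measure of this gradient for regularly varying $x$ and notes that it degenerates at $\theta^*\ne0$. For $d=1$, the authors conclude that the Gaussian scale returns. For $d\ge2$, the gradient can have infinite variance arbitrarily close to $\theta^*$ and finite variance at $\theta^*$, so neither theory applies. How far can the rate $\eta_n^{1-1/\alpha}$ then be improved?

One might expect $\sqrt{\eta_n}$ to be the best possible. We show that it is not, and we find the exact threshold. Our results concern the angle between $\theta_n$ and $\theta^*$, which measures the error in the separating hyperplane.

- For every $a\in(\alpha,2)$, we construct covariates of tail index $\alpha$ for which the angle has order $\eta_n^{2/(2+a)}\ll\sqrt{\eta_n}$, and we identify the limit law.
- For no covariate distribution with tail $O(r^{-\alpha})$ is the angle $O_{\mathbb P}(\eta_n^{2/(2+\alpha)})$.
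- The distance to the minimizer is always $O_{\mathbb P}(\eta_n^{1-1/\alpha})$, and no faster rate holds for all such distributions.

**Related literature on the asymptotics of SGD.** Stable limits for stochastic approximation go back to Krasulina [7], and Wang et al. [17] give moment bounds. Work since [3] treats averaging and inference [2], mini-batches [6], and exact tail probabilities [9]. These limit theorems linearize the drift and use a regularly varying gradient at the minimizer. Li et al. [9] also prove a constant-step moment bound at the stable scale under dissipativity and a local $L^p$-Lipschitz condition. Our Lemma 6.2 is an analogue for (1), where both conditions can fail.

Nonstandard scales are known to arise from the shape of the objective. Flat minima give slower rates [4, 18], and sharp minima give concentration at the scale of the step size [8]. Nondifferentiable drifts can change the limit at scale $\sqrt{\eta}$ [19]. Our mechanism is different, since the limit equation contains no drift term.

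The idea of a trap created by a vanishing jump rate comes from subrecoil laser cooling [1]. Our limit is also related to diffusion with position-dependent resetting [5]. To our knowledge, neither the occurrence of this mechanism in plain SGD nor the exponent $2/(2+\alpha)$ has been established before.

**Technique overview.** We add rare, large covariates that are almost parallel to the true hyperplane. An iterate with angular error $w$ misclassifies one of them with probability of order $|w|^a$, and is then thrown far away. It keeps jumping until it happens to land at a very small angle, where it stays for a long time. One generator expansion gives both tightness and the limit equation, and Wiener's Tauberian theorem identifies the solution. For the lower bound, we compare SGD on short blocks with a random walk that does not depend on the angular error.

Section 2 gives the assumptions. Section 3 states the limit theorem, Section 4 the lower bounds, and Section 5 their applications. The proofs are in Section 6, and Section 7 concludes.

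**Notations.** We write $g(\theta)=g(\theta,\xi)$. The coordinates of $x$, $g$ and $\theta$ are $x_j$, $g_j$ and $\theta^{(j)}$. The standard basis is $e_1,\dots,e_d$, and $\Pi$ is the orthogonal projection onto $e_1^\perp$. Positive constants $c,C$ may change from line to line. Conditional expectation given the past up to time $k$ is $\mathbb E_k$, and $\Rightarrow$ denotes weak convergence.

## 2 Preliminaries

Throughout, $d\ge2$, $\lambda\ge0$, $\theta^*\neq0$, the initial point is fixed, and $\eta_n=\eta_1n^{-\rho}$ with $\eta_1>0$ and $\rho\in(0,1)$. After a rotation and a rescaling, we take $\theta^*=e_1$. We call the law of $x$ a *design*.

**Definition 2.1 (Tail class).** For $\alpha\in(1,2)$, $\mathcal P_\alpha$ is the set of designs that are not supported on a proper subspace and satisfy $\mathbb P(\|x\|>r)=O(r^{-\alpha})$.

For such a design the population loss is strictly convex and has a unique minimizer $\theta^\circ$. It satisfies
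$$\mathbb Eg(\theta^\circ)=\mathbb E\big[x\big(\sigma(x_1)-\sigma(x^\top\theta^\circ)\big)\big]=\lambda\theta^\circ .\tag{2}$$
If $\lambda=0$, then $\theta^\circ=e_1$. If the design is invariant under sign changes of $x_2,\dots,x_d$, then $\theta^\circ$ is a multiple of $e_1$. Whenever $\theta^\circ=\vartheta e_1$, the first coordinate of (2) forces $\vartheta\in(0,1]$. We will see that $\theta_n\to\theta^\circ$ in probability, so in this case the angle between $\theta_n$ and $\theta^*$ has the same order as $\|\Pi\theta_n\|$.

**Definition 2.2 (Horn distribution).** Let $1<b<a<2$. Let $T,V\in(0,1]$ be independent, with $\mathbb P(T\le t)=t^a$ and $\mathbb P(V\le v)=e^{1-1/v}$, and put $R=VT^{-b}$. The horn distribution is the law of $(RT,\pm R)$, with an independent fair sign.

Put $\beta=a/b\in(1,2)$. The density of $R$ is
$$H(r)=\beta r^{-\beta-1}\,\mathbb E[V^\beta;V\le r],\qquad r>0 .$$
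It is positive, is proportional to $r^{-\beta-1}$ for $r\ge1$, and is Lipschitz on $\mathbb R$ when extended by zero. All negative moments of $V$ are finite, and $e^{-cRT}\le C_iV^{-i}T^{i(b-1)}$ for every $i$. Hence
$$\mathbb E[R^ie^{-cRT}]<\infty,\qquad \mathbb E[e^{-RT};T\le t]=O(t^i)\qquad\text{for all } i,c>0.\tag{3}$$

The *lift* of a planar vector $(X_1,X_2)$ is $x=X_1e_1+X_2e_I$, where $I$ is independent and uniform on $\{2,\dots,d\}$.

**Assumption 2.3 (Horn design).** The design is the lift of a mixture. The horn distribution has weight $\varepsilon\in(0,1)$. The other component, the *background*, has a finite moment of some order greater than one and a density $q$ satisfying
$$q(z_1,z_2)=q(z_1,-z_2),\qquad \int z_2^2\,\sup_{z_1}q(z_1,z_2)\,dz_2<\infty.$$

The standard Gaussian density is a valid background. So is the Student density $q(z)\propto(1+\|z\|^2)^{-1-\alpha/2}$, because $\alpha>1$. Every horn design belongs to $\mathcal P_\alpha$ for some $\alpha\in(1,2)$, and its minimizer has the form $\vartheta e_1$.

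## 3 A limit theorem below the Gaussian scale

For a horn design and $j\ge2$, put
$$D=\mathbb E\,g_j(\theta^\circ)^2\in(0,\infty),\qquad \kappa=\frac{\varepsilon}{2(d-1)\vartheta^a}.$$

**Theorem 3.1.** *Under Assumption 2.3, for each $j\in\{2,\dots,d\}$,*
$$\eta_n^{-\frac2{2+a}}\,\theta_n^{(j)}\Rightarrow Z_\infty .$$
*With $B$ a standard Brownian motion, the density of $Z_\infty$ is proportional to*
$$\Phi(u)=\int_0^\infty\mathbb E\exp\Big(-\kappa\int_0^t|u+\sqrt D\,B_r|^a\,dr\Big)\,dt .$$

Thus $\Phi(u)$ is the mean lifetime of a Brownian motion started at $u$ and killed at rate $\kappa|\cdot|^a$.

**Proposition 3.2.** *The function $\Phi$ solves $\frac D2\Phi''-\kappa|u|^a\Phi+1=0$, and $\kappa|u|^a\Phi(u)\to1$ as $|u|\to\infty$. The law of $Z_\infty$ has tail index $a-1$ and is neither Gaussian nor stable.*

The exponent does not come from the usual balance of drift and noise. The horn creates a restoring force of order $|w|^{a-b}$ at angular error $w$. Balancing this against Brownian noise would suggest the exponent $1/(1+a-b)$, and balancing it against $\beta$-stable noise would suggest $1/(1+b)$. The true exponent lies strictly between the two and does not depend on $b$.

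## 4 Lower bounds

The first lower bound requires no symmetry, density or regular variation.

**Theorem 4.1.** *For every design in $\mathcal P_\alpha$,*
$$\inf_{K>0}\ \limsup_{n\to\infty}\ \mathbb P\Big(\|\Pi\theta_n\|>K\eta_n^{\frac2{2+\alpha}}\Big)>0 .$$

A nondegenerate design that is regularly varying with index $\alpha$ belongs to $\mathcal P_{\alpha'}$ for every $\alpha'\in(1,\alpha)$. Exponents above $2/(2+\alpha)$ are therefore impossible whatever the slowly varying function is.

The next result identifies the worst case.

**Theorem 4.2.** *For every design in $\mathcal P_\alpha$, $\|\theta_n-\theta^\circ\|=O_{\mathbb P}(\eta_n^{1-1/\alpha})$. For every positive sequence $\epsilon_n\to0$, there is a design in $\mathcal P_\alpha$ with $\Pi\theta^\circ=0$ for which $\|\Pi\theta_n\|$ is not $O_{\mathbb P}(\epsilon_n\eta_n^{1-1/\alpha})$. It can be taken to be a mixture of the lifted Student law and a law with tail $o(r^{-\alpha})$.*

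## 5 Applications

### 5.1 Covariates with Student tails

Let $\mathcal S_\alpha\subset\mathcal P_\alpha$ consist of the regularly varying designs for which $r^\alpha\mathbb P(\|x\|>r)$ has a positive limit and the angular measure is that of the lifted Student law. For $d=2$, this measure is uniform on the circle. These designs satisfy the hypotheses of [3, Theorem 5.2] and give the same input to its formulas.

**Corollary 5.1.**

1. *Some design in $\mathcal S_\alpha$ has $\|\Pi\theta_n\|=O_{\mathbb P}(\eta_n^\gamma)$ if and only if $\gamma<2/(2+\alpha)$. Every $\gamma\in(\frac12,\frac2{2+\alpha})$ is the exact exponent of some design in $\mathcal S_\alpha$.*
2. *For $\lambda=0$, all designs in $\mathcal S_\alpha$ have $\|\Pi\theta_n\|=O_{\mathbb P}(\eta_n^\gamma)$ if and only if $\gamma\le1-1/\alpha$.*

*Proof.* Given $\gamma\in(\frac12,\frac2{2+\alpha})$, take $a=2/\gamma-2\in(\alpha,2)$, $b\in(1,a/\alpha)$, and the Student background. Then $\beta>\alpha$, so the horn design lies in $\mathcal S_\alpha$, and Theorem 3.1 applies. The remaining claims follow from Theorems 4.1 and 4.2. ∎

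### 5.2 A gradient with all moments at the optimum

Take the Gaussian background and $\lambda=0$. By (3), $g(\theta^*)$ has moments of all orders. Moreover,
$$\operatorname{Cov}g(\theta^*)=\mathbb E\nabla^2\ell(\theta^*,\xi)=\mathbb E[\sigma'(x_1)xx^\top]$$
is finite and positive definite. The classical Lyapunov equation would predict $\eta_n^{-1/2}(\theta_n-\theta^*)\Rightarrow N(0,I_d/2)$.

Theorem 3.1 gives instead $\eta_n^{-1/2}\Pi\theta_n\to0$ in probability, however small $\varepsilon$ is. For $\rho>(2+a)/4$, the angular error is even $o_{\mathbb P}(n^{-1/2})$. This contradicts neither the classical theorem nor [3, Theorem 4.1], because the population gradient is not differentiable at $\theta^*$.

## 6 Proofs

### 6.1 Proof sketch for Theorem 3.1

**Step 1: Intuition.** Ordinary samples move a coordinate across an interval of length $\delta$ in about $\delta^2/\eta^2$ steps. At distance $\delta$ from zero, a horn sample is misclassified once in about $\delta^{-a}$ steps. These times agree when $\delta=\eta^{2/(2+a)}$.

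**Step 2: Approximation.** A misclassified horn sample throws the coordinate to a distance much larger than $\delta$. It returns by another long jump, whose landing density is nearly constant at scale $\delta$. The limit therefore consists of diffusion, killing and a spatially uniform source.

**Step 3: Tightness and uniqueness.** A test function with negative integral bounds both the source and a moment of the rescaled coordinate. Conservation of probability then forces the source to be constant in time.

### 6.2 Proof sketch for Theorem 4.1

To detect an angular error $\delta$ from one sample, its covariate must have norm of order at least $1/\delta$. Such samples have probability $O(\delta^\alpha)$. When $\delta$ is of order $\eta^{2/(2+\alpha)}$, there is a fixed probability that none arrives before the ordinary noise has moved the iterate by $c\delta$. The proof must also control the motion of $\theta^{(1)}$, and must select scales at which the noise is not dominated by large jumps.

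### 6.3 Auxiliary lemmas

Put $\omega(z)=\min(z,z^2)$ for $z\ge0$, so that $\omega(z+z')\le4\omega(z)+4\omega(z')$. If $X\ge0$ has tail $O(r^{-\gamma})$ with $\gamma\in(1,2)$, integrating the tail gives
$$\mathbb E\,\omega(zX)\le Cz^\gamma\qquad(z>0).\tag{4}$$

**Lemma 6.1.** *Let $Y_{k+1}=\varrho_kY_k+\Delta_k$ be an adapted vector sequence and $\zeta$ a stopping time. Let $\varrho_k\in[0,1]$, $\epsilon_k\ge0$ and $r_m\ge\dots\ge r_n>0$ be deterministic. Suppose that on $\{k<\zeta,\ \|Y_k\|\le2r_k\}$,*
$$\mathbb E_k\,\omega\Big(\frac{\|\Delta_k\|+r_k-r_{k+1}}{r_{k+1}}\Big)\le\epsilon_k,$$
*and that $Y_k^\top\mathbb E_k\Delta_k\le-2(r_k-r_{k+1})\|Y_k\|$ if in addition $\|Y_k\|\ge r_k$. Then*
$$\mathbb P\big(\|Y_k\|\ge2r_k\text{ for some }m\le k\le n\wedge\zeta\big)\le\mathbb P(\|Y_m\|>r_m)+C\sum_{k=m}^{n-1}\epsilon_k .$$

*Proof.* Let $\psi$ be a smooth nondecreasing function of the norm, equal to $0$ on the unit ball and to $1$ outside the ball of radius $2$. Its first-order Taylor remainder for an increment $v$ is at most $C\omega(\|v\|)$. With $z=\varrho_kY_k/r_k$,
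$$\frac{Y_{k+1}}{r_{k+1}}=z+\frac{\Delta_k+(r_k-r_{k+1})z}{r_{k+1}} .$$
The gradient $\nabla\psi(z)$ is a nonnegative multiple of $Y_k$ and vanishes if $\|Y_k\|<r_k$. On $\{k<\zeta,\|Y_k\|\le2r_k\}$, the first-order term therefore has nonpositive conditional mean, and
$$\mathbb E_k\psi(Y_{k+1}/r_{k+1})\le\psi(Y_k/r_k)+C\epsilon_k .$$
Sum this up to the first of $n$, $\zeta$ and the first time that $\|Y_k\|\ge2r_k$. ∎

**Lemma 6.2.** *For every design in $\mathcal P_\alpha$,*
$$\max_{|k-n|\le1/\eta_n}\|\theta_k-\theta^\circ\|=O_{\mathbb P}(\eta_n^{1-1/\alpha}).$$

*Proof.* Take $Y_k=\theta_k-\theta^\circ$, $\varrho_k=1-\lambda\eta_k$ and $\Delta_k=\eta_k(g(\theta_k,\xi_{k+1})-\lambda\theta^\circ)$. By (2), for some $c_0>0$,
$$-h^\top\big(\mathbb Eg(\theta^\circ+h)-\lambda\theta^\circ\big)=\mathbb E\big[x^\top h\,\big(\sigma(x^\top\theta^\circ+x^\top h)-\sigma(x^\top\theta^\circ)\big)\big]\ge c_0\|h\|\min(\|h\|,1).$$
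For $\|h\|\le1$, this follows by restricting the nonnegative integrand to a ball on which the design spans $\mathbb R^d$. For larger $h$, it follows from monotonicity along rays.

Fix $m$ with $(\lambda+c_0)\eta_m\le1$. Define backwards
$$r_n=K\eta_n^{1-1/\alpha},\qquad r_k=r_{k+1}+\tfrac{c_0}2\eta_k\min(r_{k+1},1).$$
By (4), Lemma 6.1 applies with $\zeta=\infty$ and $\epsilon_k=C(\eta_k/r_{k+1})^\alpha$. Going backwards, $r_k$ reaches $1$ within $O(\eta_n^{-1}\log n)=o(n)$ steps. Hence $r_k\ge cn^{1-\rho}$ for $k\le n/2+1$. For large $n$ it follows that
$$\sum_{k\ge n/2}\epsilon_k\le C\eta_n^{\alpha-1}\int_{r_n}^\infty\frac{dr}{r^\alpha\min(r,1)}\le CK^{-\alpha},\qquad\sum_{k<n/2}\epsilon_k\le Cn^{(1-\alpha)(1-\rho)}\to0 .$$
Also $\mathbb P(\|Y_m\|>r_m)\to0$, and $r_k\le Cr_n$ for $n-3/\eta_n\le k\le n$. This proves the bound on that window. Replacing $n$ by $n+\lfloor1/\eta_n\rfloor$ gives the lemma. ∎

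For a lifted design, fix $j\ge2$ and write $s=\theta^{(1)}$ and $w=\theta^{(j)}$, with $s_k,w_k$ the values at $\theta_k$. Then $g_j(\theta)$ equals
$$G(s,w)=yx_j\,\sigma\big(-y(sx_1+wx_j)\big).$$
Let $\mathcal K$ be the event that the sample comes from the horn, $I=j$, and $sT\le2|w|$.

**Lemma 6.3.** *Under Assumption 2.3, uniformly for $s\in[\vartheta/2,2]$ and $|w|\le1$:*

1. *$G(s,0)$ and $G(s,0)\mathbf 1_{\mathcal K^c}$ are symmetric, and $|G(s,0)|\le\bar G$ for a fixed $\bar G\in L^2$.*
2. *$\mathbb E[|G(s,w)-G(s,0)|;\mathcal K^c]\le C|w|$.*
3. *$\operatorname{sgn}(w)\,\mathbb EG(s,w)\le-c|w|^{a-b}$.*

*Proof.* Symmetry follows by changing the sign of $x_j$. Take $\bar G=|x_j|\min(1,e^{-\vartheta yx_1/2})$. Then $\mathbb E\bar G^2\le2\mathbb E[x_j^2e^{-\vartheta|x_1|}]$, which is finite by (3) and the condition on $q$.

For either label,
$$G(s,w)-G(s,0)=-x_j\big(\sigma(sx_1+wx_j)-\sigma(sx_1)\big).\tag{5}$$
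For the background, part 2 follows from $\int|\sigma(sz_1+wz_2)-\sigma(sz_1)|\,dz_1=|wz_2|/s$. For horn samples outside $\mathcal K$, the modulus of (5) is at most $|w|R^2e^{-sRT/2}$, and (3) applies.

Finally, $\operatorname{sgn}(w)$ times (5) is never positive. It is at most $-cT^{-b}$ for horn samples with $wx_j<0$, $V\ge1/2$ and $T<|w|/4$. Integration over $T$ gives part 3. ∎

Write $\mathcal Af=\frac D2f''-\kappa|u|^af$.

**Lemma 6.4.** *The function $\Phi$ is bounded and integrable. Let $(\mu_t)_{t\in\mathbb R}$ be a measurable family of probability measures on $\mathbb R$, and let $\mathcal J$ be a measure with $\sup_t\mathcal J([t,t+1])<\infty$. Suppose that, as distributions in $t$,*
$$\frac d{dt}\mu_t(f)=\mu_t(\mathcal Af)+\Big(\int f\Big)\mathcal J\qquad\text{for all }f\in C_c^\infty(\mathbb R).\tag{6}$$
*Then $\mathcal J=dt/\int\Phi$, and $\mu_t$ has density $\Phi/\int\Phi$ for almost every $t$.*

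*Proof.* Define
$$P_tf(u)=\mathbb E\Big[f(u+\sqrt DB_t)\,e^{-\kappa\int_0^t|u+\sqrt DB_r|^adr}\Big],\qquad\Psi(t)=\int P_t1(u)\,du .$$
The function $P_11$ is continuous, less than $1$, and vanishes at infinity. So $\|P_11\|_\infty<1$, and $\|P_t1\|_\infty$ decays geometrically. Jensen's inequality in the time variable gives $\Psi(t)\le\int e^{-\kappa t|u|^a}du=Ct^{-1/a}$. Symmetry of $P_t$ gives $\Psi(t+1)\le\|P_11\|_\infty\Psi(t)$. Thus $\Phi=\int_0^\infty P_t1\,dt$ is bounded and, because $a>1$, $\int\Phi=\int_0^\infty\Psi<\infty$.

It suffices to prove the remaining claims after convolution in time with an arbitrary smooth, compactly supported probability density. We may therefore assume that $\mu_t$ is smooth in $t$ and that $\mathcal J=\iota(t)\,dt$ with $\iota$ bounded and continuous.

For $f\in C_c^\infty$, the Feynman–Kac formula shows that $P_tf$ is a classical solution of $\partial_tv=\mathcal Av$. Differentiation under the expectation shows that $P_tf$ and its first space derivative have Gaussian decay, uniformly on bounded time intervals. Test (6) on $r\in[t-S,t]$ against $\chi(u/M)P_{t-r}f(u)$, where $\chi$ is a smooth cutoff equal to $1$ near zero. The terms containing derivatives of $\chi$ are $O(1/M)$. Letting $M\to\infty$ gives
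$$\mu_t(f)=\mu_{t-S}(P_Sf)+\int_0^S\iota(t-r)\int f\,P_r1\,du\,dr .$$
Letting $S\to\infty$ shows that $\mu_t$ has density $\int_0^\infty\iota(t-r)P_r1(u)\,dr$. Its mass is one, so
$$\int_0^\infty\iota(t-r)\Psi(r)\,dr=1\qquad\text{for all }t.$$

The function $\Psi$ is positive and strictly decreasing, so $\int_0^\infty\Psi(r)\sin(zr)\,dr\ne0$ for $z\ne0$. Its Fourier transform therefore has no real zero. Wiener's theorem [15, Chapter 9] states that the translates of such a function span a dense subspace of $L^1(\mathbb R)$. Hence the bounded function $\iota-1/\int\Psi$ vanishes, and both claims follow. ∎

### 6.4 Proof of Theorem 3.1

Put
$$\eta=\eta_n,\quad\delta=\eta^{\frac2{2+a}},\quad\tau=\delta^{-a}=(\delta/\eta)^2,\quad r_*=\eta^{\frac1{1+b}},\quad U=r_*/\delta,\quad L=\log^2(1/\eta).$$
Each of $1/\tau$, $\tau\eta$, $1/U$ and $\eta/r_*^2$ is a positive power of $\eta$. Let $\zeta$ be the first $k\ge n-1/\eta$ with $\|\theta_k-\theta^\circ\|>1/\log n$. By Lemma 6.2,
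$$\mathbb P(\zeta\le n+1/\eta)\to0.\tag{7}$$
We begin with a coarse bound.

**Lemma 6.5.** *$w_n=O_{\mathbb P}(\eta_n^{1/(1+b)})$.*

*Proof.* Let $r_n=Kr_*$ and $r_k=r_{k+1}+c\eta_kr_{k+1}^{a-b}$, with $c$ small. Let $m$ be the largest index with $r_m\ge1/\log n$. Since $a-b<1$, we have $\sum_{k=m}^{n-1}\eta_k=o(1)$. In particular, $m>n-1/\eta$.

Apply Lemma 6.1 to $Y_k=w_k$. The drift condition follows from Lemma 6.3(3). We also have
$$|G(s,w)|\le\bar G+R\mathbf 1_{\mathcal K}+|G(s,w)-G(s,0)|\mathbf 1_{\mathcal K^c}.$$
By (4) and Lemma 6.3(2), we may take $\epsilon_k=C(\eta_k/r_{k+1})^\beta+C\eta_k$. Using (7) and $a-b=b(\beta-1)$, we obtain
$$\mathbb P(|w_n|\ge2Kr_*)\le o(1)+C\eta^{\beta-1}\int_{Kr_*}^\infty r^{-\beta-a+b}\,dr=o(1)+CK^{-(\beta-1)(1+b)}.\qquad∎$$

Now consider a time $k$ with $|k-n|\le1/\eta$ and a state with $\|\theta-\theta^\circ\|\le1/\log n$. All estimates below are uniform in this time and state. Write
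$$u=w/\delta,\qquad\eta'=\frac{\eta_k}{1-\lambda\eta_k}=(1+o(1))\eta,\qquad\kappa_s=\frac{\varepsilon}{2(d-1)s^a}.$$
Fix $p\in(1,a)$ so close to $1$ that $LU^{p-1}r_*^{b-1}\to0$. Define
$$l=\frac{\eta'}\delta\Big(\frac s{|w|}\Big)^b,\qquad J=\kappa_s|u|^a\,l^{-1}H(|u|/l),\qquad W=1+|u|^{a-p}\mathbf 1\{|u|\le4U\},$$
with $J=0$ at $u=0$. Here $l$ is the typical rescaled length of a jump from $u$, and $J$ is the intensity with which such jumps land at zero.

Since $l=(\vartheta^b+o(1))\,U(U/|u|)^b$, for each fixed $M$ we have
$$J\ge c_MU^{a-1}\qquad\text{when }U/M\le|u|\le MU.\tag{8}$$
As $p>1$, we can choose $U_1\to\infty$ with $U_1/U\to0$ so slowly that, for large $n$,
$$J\ge U^{a-p}\qquad\text{when }U_1/2\le|u|\le4U.\tag{9}$$

**Lemma 6.6.** *Let $f=f_n\in C^3$ be supported in $[-U_1,U_1]$, with $|f^{(i)}(z)|\le C(1+|z|)^{-p}$ for $0\le i\le3$, uniformly in $n$. Then*
$$\tau\,\mathbb E\big[f(w_{k+1}/\delta)-f(u)\mid\theta_k=\theta\big]=\mathcal Af(u)+J\int f+o(1)\,(W+J).$$

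*Proof.* We have $w_{k+1}/\delta=(1-\lambda\eta_k)(u+Z)$ with $Z=\eta'G(s,w)/\delta$. Since $|zf'(z)|\le C$, dropping the factor $1-\lambda\eta_k$ changes the left side by $O(\tau\eta)=o(1)$.

*Samples outside $\mathcal K$.* Put $Z_0=\eta'G(s,0)/\delta$. Then
$$|f(u+Z)-f(u+Z_0)|\le\frac{C|Z-Z_0|}{1+|u|}+C\,\mathbf 1\{|Z_0|>1/4\}.$$
This follows from the mean value theorem if $|Z_0|\le1/4$ and $|Z-Z_0|\le(1+|u|)/4$, and from boundedness of $f$ otherwise. By Lemma 6.3, replacing $Z$ by $Z_0$ on $\mathcal K^c$ therefore costs at most
$$C\tau\eta+C\tau\,\mathbb P(\bar G>\sqrt\tau/8)=o(1).$$
In the Taylor expansion of $f(u+Z_0)$, the linear term has mean zero on $\mathcal K^c$. The remainder after the quadratic term is $O(Z_0^2\min(1,|Z_0|))$. Since $\mathbb P(\mathcal K)\to0$ and $s\to\vartheta$, domination by $\bar G$ gives
$$\tau\,\mathbb E[f(u+Z)-f(u);\mathcal K^c]=\tfrac D2f''(u)+o(1).\tag{10}$$

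*Replacing the sigmoid by a step on $\mathcal K$.* We may assume $u\ne0$. Put $S=sx_1+wx_j=R(sT\pm|w|)$ and $Z_1=\eta'x_j\mathbf 1\{S<0\}/\delta$. We claim that
$$\tau\,\mathbb E\big[|f(u+Z)-f(u+Z_1)|;\mathcal K\big]=o(W).\tag{11}$$

If $|u|\le4U$, then $T\le Cr_*$ on $\mathcal K$. If $|u|>4U$, both values of $f$ vanish unless $\eta'R\ge|w|/2$. Since $R\le T^{-b}$, that inequality implies $T\le r_*$, and then $|S|\ge R|w|/2\ge2r_*^2/\eta>L$.

In both cases only samples with $T\le Cr_*$ matter. By (3), those with $y=-1$ contribute $o(1)$ to (11). If $y=1$, then $|Z-Z_1|\le(\eta'/\delta)Re^{-|S|}$, so those with $|S|>L$ also contribute $o(1)$. It remains to treat $|u|\le4U$ and the event $\mathcal E=\mathcal K\cap\{y=1,|S|\le L\}$.

Put $\Theta=L|w|^{a+b-1}$. Given $V$ and the sign, $\mathcal E$ confines $T$ to an interval of length $CL|w|^b/V$, on which its density is at most $C|w|^{a-1}$. Thus $\mathbb P(\mathcal E)\le C\Theta$.

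The density of $V$ is bounded, so the density of $(R,T)$ at $(r,t)$ is at most $Ct^{a+b-1}$. The map $(r,t)\mapsto(\log r,\,r(st\pm|w|))$ is injective with Jacobian $s$. Hence on $\mathcal K$ the pair $(\log R,S)$ has sub-probability density at most $C|w|^{a+b-1}$. On $\mathcal E$ we have $|Z|=\eta'R\,\sigma(-S)/\delta$. Integrating over $|S|\le L$ shows that $\log|Z|$, and $\log|Z_1|$ where $Z_1\neq0$, have sub-probability densities at most $C\Theta$ on $\mathcal E$.

If $|u+Z|\le|u|/2$, then $|Z|\ge|u|/2$, and in this range the density of $Z$ on $\mathcal E$ is at most $C\Theta/|u|$. Otherwise $|f(u+Z)|\le C/|u|$. Since $\int|f|\le C$, we get $\mathbb E[|f(u+Z)|;\mathcal E]\le C\Theta/|u|$. The same bound holds for $Z_1$. Finally,
$$\tau\Theta/|u|=L|u|^{a-1}|w|^{b-1}\le CLU^{p-1}r_*^{b-1}|u|^{a-p}=o(W),$$
which proves (11).

*The landing density.* By symmetry, take $u>0$. Conditionally on $T<w/s$, the variable $R$ has the law of $(s/w)^bR$. Therefore
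$$\tau\,\mathbb E[f(u+Z_1)-f(u);\mathcal K]=\kappa_su^a\Big(\int f(z)\,l^{-1}H\Big(\frac{u-z}l\Big)dz-f(u)\Big).$$
The last term is $-\kappa u^af(u)+o(W)$. In the integral, we replace $H((u-z)/l)$ by $H(u/l)$.

- If $u\le4U$, then $l\ge cU$. Since $H$ is Lipschitz, the error is at most $Cu^aU^{-2}U_1^{2-p}\le Cu^{a-p}(U_1/U)^{2-p}=o(W)$.
- If $u>4U$, both arguments of $H$ exceed $1$ and their ratio is $1+O(U_1/U)$. Since $H$ is a power there, the error is $o(J)$.

Together with (10) and (11), this proves the lemma. ∎

**Tightness.** For $t\in\mathbb R$ and $k=n+\lfloor t\tau\rfloor$, let $\mu^n_t$ be the law of $w_k/\delta$. Put $\mathcal J_n(dt)=\mathbb E[J_k;k<\zeta]\,dt$, where $J_k$ and $W_k$ denote $J$ and $W$ at time $k$ and state $\theta_k$. Since $\tau\eta\to0$, (7) covers every bounded interval of $t$.

Let $\chi$ be a smooth $[0,1]$-valued function, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Apply Lemma 6.6 to
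$$f_n(u)=(1+u^2)^{-p/2}\chi(u/U_1)-c_n\chi(u),$$
where $c_n$ is chosen so that $\int f_n=-1$. The $c_n$ are bounded because $p>1$. We have $\mathcal Af_n\le C-c|u|^{a-p}\mathbf 1\{|u|\le U_1/2\}$. By (9), the right side in Lemma 6.6 is therefore at most $C-c(W+J)$ for large $n$. Summing over $k<\zeta$ and using boundedness of $f_n$ gives
$$\limsup_n\int_{t_1}^{t_2}\mathbb E[W_k+J_k;k<\zeta]\,dt\le C(1+t_2-t_1),\tag{12}$$
with $C$ independent of $t_1<t_2$.

For $M>4$, split $\{|u|>M\}$ at $4U$ and $MU$. By (7), (8) and (12),
$$\int_{t_1}^{t_2}\mu_t^n(|u|>M)\,dt\le C(1+t_2-t_1)\big(M^{p-a}+c_M^{-1}U^{1-a}\big)+\int_{t_1}^{t_2}\mathbb P(|w_k|>Mr_*)\,dt+o(1).$$
By Lemma 6.5, the measures $\mu^n_t(du)\,dt$ are tight on bounded time intervals.

**Identification of the limit.** Every subsequence has a further subsequence along which $\mu^n_t(du)\,dt\to\mu_t(du)\,dt$ weakly on bounded time intervals and $\mathcal J_n\to\mathcal J$ vaguely. The $\mu_t$ are probability measures, and $\sup_t\mathcal J([t,t+1])<\infty$ by (12).

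For fixed $f\in C_c^\infty$, Lemma 6.6, (7) and (12) give
$$\mu^n_{t_2}(f)-\mu^n_{t_1}(f)=\int_{t_1}^{t_2}\mu_t^n(\mathcal Af)\,dt+\mathcal J_n([t_1,t_2])\int f+o(1),\tag{13}$$
locally uniformly in $t_1\le t_2$. Rounding the times is harmless, because $rH(r)$ is bounded and so $J/\tau\le C\delta$. Thus (6) holds, and Lemma 6.4 identifies $\mu_t$ and $\mathcal J$. In particular, the whole sequence converges.

It remains to pass to the single time $t=0$. By (13), for $h>0$,
$$\Big|\mu_0^n(f)-\frac1h\int_0^h\mu^n_t(f)\,dt\Big|\le C_f\big(h+\mathcal J_n([0,h])\big)+o(1).$$
Let $n\to\infty$ and then $h\to0$. Since $\mathcal J$ is a multiple of Lebesgue measure, $\mu^n_0(f)\to\int f\Phi/\int\Phi$. The limit is a probability measure, so the convergence is weak. ∎

### 6.5 Proof of Proposition 3.2

The bounded function $\Phi$ solves $\mathcal A\Phi=-1$ by the Feynman–Kac formula. Until the Brownian motion leaves $[u-1,u+1]$, its killing rate is $(1+o(1))\kappa|u|^a$ as $|u|\to\infty$. It survives until that exit with probability $O(e^{-c|u|^{a/2}})$. The strong Markov property and boundedness of $\Phi$ now give $\kappa|u|^a\Phi(u)\to1$, and hence the tail index.

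Since $\Phi(0)>0$ and $a<2$, the equation shows that $\Phi''$ is not twice differentiable at zero. Gaussian and stable densities are infinitely differentiable. ∎

### 6.6 Proof of Theorem 4.1

If $\Pi\theta^\circ\ne0$, the claim follows from Lemma 6.2. So assume $\theta^\circ=\vartheta e_1$.

**Step 1: Choice of scales.** Put $\Gamma=\|\Pi g(\theta^\circ)\|$ and $v(t)=\mathbb E[\Gamma^2;\Gamma\le t]$. The variable $\Gamma$ is at most $\|x\|$ and is not almost surely zero. There are arbitrarily large $t$ such that
$$\mathbb P(\Gamma>t)\le\Lambda:=v(t)/t^2.\tag{14}$$
Indeed, $\varphi(t)=\mathbb E\min(1,\Gamma^2/t^2)$ satisfies $(t\varphi)'=\mathbb P(\Gamma>t)-v(t)/t^2$ almost everywhere. If (14) failed for all large $t$, then $t\varphi(t)$ would eventually increase, contradicting $0<\varphi(t)\le Ct^{-\alpha}$.

We let $t\to\infty$ through values satisfying (14). Note that $\Lambda\ge ct^{-2}$ and $\Lambda\to0$. Fix $K\ge1$ and choose $n=n(t)$ with $\eta:=\eta_n=(1+o(1))(K/t)^{(2+\alpha)/\alpha}$. In this proof, put
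$$\delta=t\eta=(1+o(1))K\eta^{\frac2{2+\alpha}},\qquad L=\log^2t,\qquad h=L\eta^{1-1/\alpha}.$$
Constants $c,C,c_1,c_2$ do not depend on $K$. Constants $C_*$ may depend on $K$ and on a number $M$ chosen below. Direct computation gives, for large $t$,
$$\delta t^{2/\alpha}\le C_*,\qquad\eta t^2\le C_*t^{1-\frac2\alpha},\qquad\eta ht^3\le C_*L\,t^{-\frac{(\alpha-1)(2-\alpha)}{\alpha^2}},\qquad\delta\le1/t\le h.\tag{15}$$

**Step 2: Truncation.** Let $Q$ be the law of $\xi$ conditioned on
$$A=\{\Gamma\le t,\ \|x\|\le t^{2/\alpha},\ yx_1\ge-L\}.$$
We have $\mathbb P(A^c)\le\Lambda+Ct^{-2}+e^{-L}\le C\Lambda$. We claim that
$$\mathbb E_Q\Gamma^2=(1+o(1))\,v(t),\qquad\mathbb E_Q[\Gamma\,\delta\|x\|]=o(t\Lambda).\tag{16}$$

For the first claim, $\mathbb E[\Gamma^2;\Gamma\le t,A^c]$ is bounded, and it tends to zero if $\mathbb E\Gamma^2<\infty$. It is therefore $o(v(t))$ whether or not $v$ is bounded.

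For the second, split at $\Gamma=L$. The Cauchy–Schwarz inequality and the bound $\mathbb E[\|x\|^2;\|x\|\le t^{2/\alpha}]\le Ct^{4/\alpha-2}$ give
$$\mathbb E_Q[\Gamma\,\delta\|x\|]\le CL\delta+C_*t^{-1}\sqrt{v(t)-v(L)} .$$
Here $L\delta=o(1/t)$. Also $\sqrt{v(t)-v(L)}=o(v(t))$, again whether or not $v$ is bounded. This proves (16).

Consider the set $\mathcal B=\{\|\Pi\theta\|\le M\delta,\ |\theta^{(1)}-\vartheta|\le2h\}$. Let $\theta,\bar\theta\in\mathcal B$ with $\Pi\bar\theta=0$. On $A$ there are two cases.

- If $|x_1|>L$, then $y\theta^\top x\ge\vartheta L/2-C_*$, so $\|g\|\le t^{-10}$ throughout $\mathcal B$.
- If $|x_1|\le L$, then $|x^\top(\theta-\theta^\circ)|\le C_*$ and $|x^\top(\bar\theta-\theta^\circ)|\le2Lh=o(1)$.

Since $\log\sigma$ is $1$-Lipschitz, on $A$ we obtain
$$\|\Pi g(\bar\theta)\|=(1+o(1))\Gamma+O(t^{-10}),\tag{17}$$
$$\|\Pi g(\theta)-\Pi g(\bar\theta)\|\le C_*\Gamma\big(\delta\|x\|+L|\theta^{(1)}-\bar\theta^{(1)}|\big)+2t^{-10}.\tag{18}$$
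For the first coordinate, $|g_1(\theta)|\le L$ on $A$, and
$$|\mathbb E_Qg_1(\theta)-\lambda\theta^{(1)}|\le C_*(L\Lambda+L^2h).\tag{19}$$
To check (19), use $\mathbb Eg_1(\theta^\circ)=\lambda\vartheta$ together with
$$\mathbb E[|g_1(\theta^\circ)|;A^c]\le L\,\mathbb P(A^c)+Ce^{-\vartheta L/2},$$
$$\mathbb E_Q|g_1(\theta)-g_1(\theta^\circ)|\le L\big(M\delta\,\mathbb E_Q\|x\|+2Lh\big)+2t^{-10}.$$

**Step 3: A random walk.** Condition on the past at a time $k\in[n,2n]$ with $|\theta_k^{(1)}-\vartheta|\le h$. Put
$$\bar\theta=\theta_k^{(1)}e_1,\qquad\mathbf b=t^{-1}\mathbb E_Q\Pi g(\bar\theta),\qquad N=\big\lceil(\Lambda+\|\mathbf b\|)^{-1}\big\rceil .$$
This choice of $N$ follows Pruitt's exit-time scale for random walks [14]. Uniformly in the state, $N\to\infty$ and $N\le2/\Lambda\le Ct^2=o(n)$.

The next $2N$ samples all lie in $A$ with probability at least $(1-C\Lambda)^{2N}\ge c$. Condition on this event, so that they are i.i.d. with law $Q$, and write $Q$ also for the conditional probability. Define
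$$S_i=\sum_{r=0}^{i-1}\frac{\eta_{k+r}}\delta\,\Pi g(\bar\theta,\xi_{k+r+1}).$$
The weights lie in $[1/(3t),1/t]$. By (16) and (17), the summands are independent, bounded by $2$, and have second moments comparable to $\Lambda$. Their means are multiples of $\mathbf b$ with factors in $[1/3,1]$.

Hence $\mathbb E_Q\|S_i\|^2$ is comparable to $i\Lambda+i(i-1)\|\mathbf b\|^2$, which is comparable to $1$ for $N\le i\le2N$. The fourth-moment bound for independent bounded summands and Doob's inequality give $\mathbb E_Q\max_{i\le2N}\|S_i\|^4\le C$. By the Paley–Zygmund and Markov inequalities, there are $c_1\in(0,1)$ and $M$, independent of $K$, such that
$$Q(\|S_i\|\ge3c_1)\ge2c_1\quad(N\le i\le2N),\qquad Q\Big(\max_{i\le2N}\|S_i\|>M-2\Big)\le\frac{c_1}2.\tag{20}$$

**Step 4: Comparison with SGD.** Suppose that $\theta_k$ lies in
$$\mathcal G=\{\|\Pi\theta\|\le c_1\delta,\ |\theta^{(1)}-\vartheta|\le h\}.$$
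Let $\zeta$ be the first $i$ at which $\|\Pi\theta_{k+i}\|>M\delta$ or $|\theta^{(1)}_{k+i}-\theta^{(1)}_k|>1/(tL^2)$, capped at $2N$. Before $\zeta$ the iterate lies in $\mathcal B$. By (19), Doob's inequality and (15),
$$\mathbb E_Q\max_{i\le\zeta}|\theta^{(1)}_{k+i}-\theta^{(1)}_k|\le C_*\eta\big(L\sqrt N+NL\Lambda+NL^2h\big)\le C_*(L\eta t+L^2\eta ht^2)=o\Big(\frac1{tL^2}\Big).$$
By (16) and (18),
$$\mathbb E_Q\max_{i\le\zeta}\Big\|\frac{\Pi(\theta_{k+i}-\theta_k)}\delta-S_i\Big\|\le\frac{C_*N}t\Big(o(t\Lambda)+\frac1{tL}\Big)+2N\eta\lambda M=o(1).$$

With $Q$-probability $1-o(1)$, the first maximum is below $1/(tL^2)$ and the second is below $c_1$. If also $\max_i\|S_i\|\le M-2$, neither exit condition holds at $\zeta$, so $\zeta=2N$. Thus (20) gives $Q(\|\Pi\theta_{k+i}\|>c_1\delta)\ge c_1$ for $N\le i\le2N$ and large $t$.

Remove the conditioning on the $2N$ samples. We conclude that, starting from $\mathcal G$, the expected fraction of the times $k,\dots,k+2N-1$ spent outside $\mathcal G$ is at least some $c_2\in(0,1)$.

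**Step 5: Summing over blocks.** Starting at time $n$, form consecutive blocks until time $2n$ is reached. A block has length $2N$ if it starts in $\mathcal G$, and length $1$ otherwise. Its length is known at its start, and all blocks lie in $[n,3n]$. Step 4 gives
$$\sum_{k=n}^{3n}\mathbb P(\theta_k\notin\mathcal G)\ge c_2n .$$
By Lemma 6.2, $\mathbb P(|\theta_k^{(1)}-\vartheta|>h)\to0$ uniformly over these $k$. So, for large $t$, some $k\in[n,3n]$ satisfies
$$\mathbb P\Big(\|\Pi\theta_k\|>\tfrac12c_1K\eta_k^{\frac2{2+\alpha}}\Big)\ge c_2/4 .$$
Since $c_1$ and $c_2$ do not depend on $K$, the theorem follows. ∎

### 6.7 Proof of Theorem 4.2

The upper bound is Lemma 6.2. For the example, give the pair of points $\pm z_ie_2$ total mass $p_i=2^{-i-1}z_i^{-\alpha}$, split equally, for each $i\ge1$. Give the remaining mass to the lifted Student law. The atoms have tail $o(r^{-\alpha})$, and $\theta^\circ=\vartheta e_1$ by symmetry.

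We choose the $z_i$ recursively, starting from $z_0=1$. Put $B_i=iz_{i-1}^2$ and, for an integer $n_i$, set
$$z_i=(2^{i+1}B_i\eta_{n_i})^{-1/\alpha},\qquad\delta_i=\eta_{n_i}z_i=(2^{i+1}B_i)^{-1/\alpha}\eta_{n_i}^{1-1/\alpha}.$$
Then $p_i=B_i\eta_{n_i}$. Take $n_i$ so large that
$$z_i\ge2z_{i-1},\qquad\delta_i\ge\sqrt{\eta_{n_i}},\qquad\delta_i\ge i\sup_{k\ge n_i}\epsilon_k\eta_k^{1-1/\alpha}.$$

Write $w_k=\theta_k^{(2)}$, $\eta=\eta_{n_i}$ and $N=\lceil1/p_i\rceil=o(1/\eta)$. Suppose that $w_n=O_{\mathbb P}(\epsilon_n\eta_n^{1-1/\alpha})$. Then $w_{n_i}$ and $w_{n_i+N}$ are both $o_{\mathbb P}(\delta_i)$.

Call a sample *ordinary* unless it is an atom of index at least $i$. With probability bounded below, the $N$ samples after time $n_i$ consist of one atom of index $i$ and $N-1$ ordinary samples. Condition on this event and on the position of the atom.

For an ordinary sample and $s\in[\vartheta/2,2]$, the background estimates in the proof of Lemma 6.3 show that $G(s,0)$ is centered and that
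$$\mathbb EG(s,0)^2\le Cz_{i-1}^2,\qquad\mathbb E|G(s,w)-G(s,0)|\le Cz_{i-1}^2|w|.$$
Stop when $|w_k|>2\delta_i$ or $s_k\notin[\vartheta/2,2]$. Up to that time, the expected maximum of the cumulative displacement due to ordinary samples and the ridge term is at most
$$C\eta z_{i-1}\sqrt N+CN\eta z_{i-1}^2\delta_i\le C\sqrt{\eta/i}+C\delta_i/i=o(\delta_i).$$

The atom of index $i$ moves $w$ by at most $\delta_i$. Its label is a fair coin, so it moves $w$ by at least $\delta_i/3$ with probability at least $1/2$. Now average over its position. These bounds and Lemma 6.2 show that no stopping occurs, with conditional probability tending to one. Hence $\liminf_i\mathbb P(|w_{n_i+N}|\ge\delta_i/4)>0$, a contradiction. ∎

## 7 Conclusion

In logistic regression, the tail index and angular measure of the covariates do not determine the rate of SGD. For the separating hyperplane, the stable exponent $1-1/\alpha$ is the exact worst case. The supremum of the attainable exponents is $2/(2+\alpha)$, and it is not attained in $\mathcal P_\alpha$.

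Our fast designs are aligned with the true hyperplane, so we make no claim of uniformity in $\theta^*$. The fast rate concerns the direction of $\theta_n$ and not its length, and the lower bound concerns SGD and not arbitrary estimators. The joint limit of the transverse coordinates for $d>2$, and the step size $\eta_n=\eta_1/n$, remain open.
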